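\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,algorithm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\msK}{\mathscr{K}}
\newcommand{\msC}{\mathscr{C}}
\newcommand{\EnKF}{\mathsf{EnKF}}
\newcommand{\REnKF}{\mathsf{REnKF}}
\newcommand{\XEnKF}{\mathsf{XEnKF}}

\title{Ensemble Kalman Filters with Exact Resampling:\\ The Price of Independence in Linear-Gaussian Models}
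\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ensemble Kalman filters update each particle with a gain computed from the whole ensemble. This makes the particles dependent and biases their spread. Gaussian resampling restores independence only conditionally on estimated moments. This paper shows that, in linear-Gaussian models, independence can be restored exactly, and it determines the price. We construct a rule that turns $n$ independent centered forecast particles with unknown covariance into independent particles with exactly the Kalman analysis covariance. Given a bound $R\ge1$ on the degrees of freedom for signal, it discards $O(\sqrt{nR})$ particles with probability at least $1-e^{-R}$, in any state and observation dimension. If the state dimension exceeds $n$ and $R\le n/4$, every exact rule discards this order of particles in the worst case. The rule yields a filter with exactly Wishart sample covariances and nearly exact Student confidence intervals over finite horizons. If the Kalman filter started from zero covariance is exponentially stable, a windowed version approximates an ideal independent ensemble uniformly in time, with an error exponentially small in the ratio of ensemble size to effective dimension.
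\end{abstract}

\noindent\textbf{Key words.} Ensemble Kalman filter, exact resampling, zonal polynomials, time-uniform bounds

\noindent\textbf{AMS subject classifications.} 62F15, 60G35, 62H10, 65C05

\section{Introduction}\label{sec:intro}
The ensemble Kalman filter ($\EnKF$) estimates the state of a high-dimensional system from a small number of model runs \cite{evensen}. Its output is commonly read as a sample from the filtering distribution. Even in linear-Gaussian models this reading is only approximate. The gain is estimated from the particles that it updates, so after one cycle the particles are dependent and their expected spread is too small \cite{furrer,houtekamer}. This paper asks whether an analysis step can instead return independent particles with exactly the right law, without knowing the forecast covariance and with far fewer particles than there are state variables or observations. We show that it can, at the cost of a vanishing fraction of the ensemble, and we identify the optimal fraction up to a constant.

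\subsection{Resampling and Dependence in Filtering Algorithms}
Dependence between particles has been reduced by splitting the ensemble \cite{houtekamer} and by resampling the gain \cite{myrseth}. Our starting point is the work of Al-Ghattas, Bao, and Sanz-Alonso \cite{ABS}. Their filter, $\REnKF$, begins each cycle with a fresh sample from the Gaussian fitted to the previous ensemble. This allows them to extend the bounds of \cite{AS} to several cycles. For $N$ particles and effective dimension $r$, the errors in the mean and covariance are of order $\sqrt{r/N}$, with constants that grow in time. The resampled particles are independent given the fitted moments, but they all inherit the error in those moments. The experiments in \cite{ABS} show confidence intervals with coverage well below the nominal level. Other resampling schemes and long-time guarantees are left there as open directions.

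For filters without resampling, convergence as $N\to\infty$ is proved in \cite{legland,kwiatkowski}, and quantitative propagation of chaos over finite horizons in \cite{jorgensen}. Time-uniform results include \cite{majda}, which uses inflation and projection, and two recent papers. Del Moral, Nasri, and R\'emillard \cite{DNR} bound the covariance bias by $O(1/N)$ and its fluctuations by $O(N^{-1/2})$ when $N$ exceeds the state dimension. Cheng, Sanz-Alonso, and Waniorek \cite{CSW} obtain dimension-free Monte Carlo rates for square-root filters with hyperbolic, detectable, noise-free dynamics. The rates in these works are polynomial in $N$.

\subsection{Our Contributions}
We work in the linear-Gaussian setting of the theory in \cite{ABS}. We represent an ensemble by a center and a collection of centered particles, called anomalies. Let $R\ge 1$ bound the degrees of freedom for signal, defined in \eqref{eq:dfs}.

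Our first two results determine the price of independence. Theorem~\ref{thm:exact} gives a rule that converts $n$ independent forecast anomalies into exactly independent analysis anomalies, losing $O(\sqrt{nR})$ of them with high probability. Theorem~\ref{thm:lower} shows that no exact rule, linear or not, has a smaller order of worst-case loss when the state dimension exceeds $n$ and $R\le n/4$. For comparison, rejection sampling keeps a fraction that is exponentially small in the degrees of freedom for signal. Taking regression residuals loses one particle per scalar observation, and so leaves nothing when observations outnumber particles.

Because our rule keeps almost all the particles, it can be iterated. In the resulting filter, $\XEnKF$, the anomalies have exactly the right joint law at every cycle. Over $J$ cycles, with $N\gtrsim J^2R$, the center has an explicit Gaussian law up to an event of probability $Je^{-R}$ (Theorem~\ref{thm:filter}). Under a stability assumption on the Kalman filter, which allows unstable dynamics, a windowed version stays close to an ideal independent ensemble at all times, with an error exponentially small in $N/r$ (Theorem~\ref{thm:uniform}). Both results give coverage guarantees without inflation. They concern the \emph{law} of the ensemble: the Monte Carlo fluctuations of an independent sample remain.

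Several ingredients come from elsewhere. Conditioning by unit-norm combinations of prior samples underlies gradual deformation and random mixing in geostatistics \cite{hu,bardossy}. Random rotations are used in square-root filters \cite{sakov}. Weighting a rotation by powers of principal minors, indexed by a random partition, is the real analogue of Keyl's method in quantum state estimation \cite{keyl,OW}. The square-root length of the partition is the phenomenon familiar from longest monotone subsequences. A Bessel correction for an unknown Gaussian variance appears in \cite{ceperley}. Other transformations of samples with unknown parameters are studied in \cite{axelrod,dharamshi}, and the query complexity of exactly reweighting a Gaussian in \cite{tilting}. To our knowledge, the nearly lossless exact analysis step, its matching lower bound, and the resulting filters are new.

\subsection{Outline}
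Section~\ref{sec:setting} describes the model and defines exact resampling. Section~\ref{sec:main} presents the algorithms and the main results, which are proved in Section~\ref{sec:proofs}. Section~\ref{sec:conclusions} discusses limitations. Appendix~\ref{app} states the concentration bounds and the facts on zonal polynomials that we use.

\subsection{Notation}
We write $|\cdot|$ for the Euclidean and operator norms, $|\cdot|_F$ for the Frobenius norm, and $\|X\|_p=(\E|X|^p)^{1/p}$. The positive-semidefinite $d\times d$ matrices form the set $\mathcal S^d_+$, ordered by $\preceq$. The effective dimension of $Q\in\mathcal S_+^d$ is $r_2(Q)=\Tr(Q)/|Q|$, with $r_2(0)=0$. The notation $X\sim\Nc(0,C)^{\otimes n}$ means that $X$ has $n$ independent $\Nc(0,C)$ columns. Positive constants $c,c'$ may change from line to line, and are universal unless stated otherwise.

\section{Problem Setting and Exact Resampling}\label{sec:setting}
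States $u^{(j)}\in\R^d$ and observations $y^{(j)}\in\R^k$ follow the model
\begin{alignat}{3}
&\text{(Initialization)}\qquad & u^{(0)}&\sim\Nc(\mu^{(0)},\Sigma^{(0)}),&&\label{eq:init}\\
&\text{(Dynamics)} & u^{(j)}&=Au^{(j-1)}+\xi^{(j)},\qquad &\xi^{(j)}&\sim\Nc(0,\Xi),\\
&\text{(Observation)} & y^{(j)}&=Hu^{(j)}+\eta^{(j)}, &\eta^{(j)}&\sim\Nc(0,I),\label{eq:obs}
\end{alignat}
where $\Sigma^{(0)},\Xi\in\mathcal S^d_+$, and the initial state and all noises are independent. A general observation covariance $\Gamma\succ0$ is handled by multiplying $y^{(j)}$ and $H$ by $\Gamma^{-1/2}$. Our filters access $A$ only through products $Ax$, which we call model runs. Probabilities refer jointly to the model and to the randomness of the algorithm.

For $C\in\mathcal S^d_+$, put $\Lambda=HCH^\top$ and define the gain and the covariance update by
\[
\msK(C)=CH^\top(I+\Lambda)^{-1},\qquad \msC(C)=(I-\msK(C)H)C .
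\]
Given $Y^{(j)}=(y^{(1)},\dots,y^{(j)})$, the state $u^{(j)}$ has law $\Nc(\mu^{(j)},\Sigma^{(j)})$, where
\begin{alignat*}{2}
m^{(j)}&=A\mu^{(j-1)}, & C^{(j)}&=A\Sigma^{(j-1)}A^\top+\Xi,\\
\mu^{(j)}&=m^{(j)}+\msK(C^{(j)})(y^{(j)}-Hm^{(j)}),\qquad & \Sigma^{(j)}&=\msC(C^{(j)}).
\end{alignat*}
With $K=\msK(C)$ and $\Sigma=\msC(C)$, we have the standard identities
\begin{gather}
K=\Sigma H^\top,\qquad (I-KH)C(I-KH)^\top+KK^\top=\Sigma,\label{eq:joseph}\\
\Nc(0,\Sigma)(dx)=\det(I+\Lambda)^{1/2}e^{-|Hx|^2/2}\,\Nc(0,C)(dx).\label{eq:tilt}
\end{gather}
The \emph{degrees of freedom for signal} are
\begin{equation}\label{eq:dfs}
D(C)=\Tr\bigl(\Lambda(I+\Lambda)^{-1}\bigr)\le\min\{k,\ |H|^2|C|\,r_2(C)\}.
\end{equation}

The filters $\EnKF$ and $\REnKF$ evaluate $\msK$ at a sample covariance $\widehat C$. Already for $d=k=H=1$, their expected analysis variance after one cycle is
\[
\E\,\msC(\widehat C)=\msC(C)-\frac{2C^2}{(1+C)^3N}+o(1/N).
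\]
We seek an update with no such discrepancy in any statistic of the anomalies.

\begin{definition}[Exact Resampling]\label{def:exact}
Fix $H$ and $n$. A \emph{resampling rule} is a Markov kernel that maps $X\in\R^{d\times n}$ to a \emph{loss} $\ell\in\{0,\dots,n\}$ and a matrix $X'\in\R^{d\times(n-\ell)}$. It is \emph{exact} if, for every $C\in\mathcal S^d_+$, the input $X\sim\Nc(0,C)^{\otimes n}$ gives
\[
X'\sim\Nc(0,\msC(C))^{\otimes(n-\ell)}\quad\text{conditionally on }\ell .
\]
\end{definition}
The kernel may depend on $H$, but not on $C$.

\section{Ensemble Kalman Filters with Exact Resampling}\label{sec:main}
We first describe the algorithms and then state their guarantees.

\subsection{Main Algorithm}
\subsubsection{Rotation}
By \eqref{eq:tilt}, the density of a forecast ensemble relative to an analysis ensemble is proportional to $e^{\Tr(B)/2}$, where $B=X^\top H^\top HX$. The idea is to rotate the ensemble so that this density becomes a function of a few columns only. The other columns then have the analysis law.

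Let $B$ be a positive-definite $n\times n$ matrix with leading principal minors $\Delta_1,\dots,\Delta_n$, and let $\Delta_0=1$. For $\alpha\in\mathbb Z^n$ define
\[
F_\alpha(B)=\prod_{i=1}^n(\Delta_i/\Delta_{i-1})^{(\alpha_i+i)/2}.
\]
Let $\alpha^{[i]}$ be $\alpha$ with entries $i$ and $i+1$ exchanged. Let $O_{i,\theta}$ be the rotation by $\theta$ in the plane of coordinates $i,i+1$. Given finitely many nonnegative functions $w_l(B)$, a \emph{move at $i$ with candidates $w_l$} draws a label $l$ and an angle $\theta\in[0,2\pi)$ with joint density proportional to $w_l(O_{i,\theta}^\top BO_{i,\theta})$. It then replaces $X$ by $XO_{i,\theta}$ and $B$ by $O_{i,\theta}^\top BO_{i,\theta}$.

\begin{algorithm}[ht]
\caption{$\mathsf{Rotate}(X,G)$, for $X\in\R^{d\times n}$ and an observation matrix $G$}\label{alg:rotate}
\begin{enumerate}[itemsep=2pt]
\item Draw $Z\in\R^{n\times n}$ with independent $\Nc(0,1/n)$ entries. Set $B=X^\top G^\top GX+Z^\top Z$ and $\alpha=(-1,\dots,-n)$. Draw $p\sim\mathrm{Poisson}(\Tr(B)/2)$.
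\item Repeat $p$ times:
\begin{enumerate}[itemsep=1pt]
\item Draw $i_0\in\{1,\dots,n\}$ with probability $B_{i_0i_0}/\Tr(B)$.
\item For $i=i_0-1,\dots,1$: set $g=\alpha_i-\alpha_{i+1}$ and make a move at $i$ with candidates
\[
g^{-1}B_{ii}F_\alpha(B)\qquad\text{and}\qquad(1-g^{-1})B_{ii}F_{\alpha^{[i]}}(B).
\]
If the second is selected, \emph{swap}: replace $\alpha$ by $\alpha^{[i]}$.
\item Increase $\alpha_1$ by $2$.
\item For each $i$ at which (b) swapped, in increasing order: make a move at $i$ with the single candidate $F_{\alpha^{[i]}}$, and replace $\alpha$ by $\alpha^{[i]}$.
\end{enumerate}
\item Set $\ell=\#\{i:\alpha_i\ne-i\}$ and return the last $n-\ell$ columns of $X$.
\end{enumerate}
\end{algorithm}

In Algorithm~\ref{alg:rotate}, the matrix $Z$ only serves to make $B$ invertible.

\subsubsection{Analysis Step and Filter}
Algorithm~\ref{alg:analysis} first treats the few strongly observed directions by regression, and applies $\mathsf{Rotate}$ to the rest. Given an innovation $v$, it also produces an increment $z$ whose target law is $\Nc(\msK(C)v,a\,\msC(C))$. Its parameters are $R\ge1$ and $a\in(0,1]$. We set
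\[
q=\lceil c_1R\rceil,\qquad q'=\lceil c_2R/a\rceil,\qquad \nu=(q'-3)/2,\qquad \psi(t)=\E\cos(t\omega'_1),
\]
where $c_1,c_2$ are sufficiently large universal constants and $\omega'$ is uniform on the unit sphere of $\R^{q'-1}$. Columns are always removed from the left. If the columns run out, the algorithm returns $z=0$ and no anomalies.

\begin{algorithm}[ht]
\caption{$\mathsf{Analysis}(X,v;R,a)$}\label{alg:analysis}
\begin{enumerate}[itemsep=2pt]
\item \textbf{Pilot.} Remove $q$ columns from $X$. Let the columns of $U_1$ and $U_2$ be orthonormal bases of the span of their images under $H$ and of its orthogonal complement. Set $H_i=U_i^\top H$ and $v_i=U_i^\top v$.
\item \textbf{Regression.} Set $Y=H_1X+Z_1$, where $Z_1$ has independent $\Nc(0,1)$ entries. From $Y$ compute an orthonormal basis $V$ of $\ker Y$.
\item \textbf{Rotation.} Set $X'=\mathsf{Rotate}(XV,H_2)$.
\item \textbf{Shift.} Draw $\zeta\sim\Nc(0,I)$ and set
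\[
w=Y^\top(YY^\top)^{-1}v_1,\qquad z_1=Xw,\qquad b=H_2^\top(v_2-H_2z_1-|w|\zeta).
\]
Remove $q'$ columns $X_0$ from $X'$, and set $s=\sqrt{2/a}\,X_0^\top b$. If $|s|>\nu$, set $z_2=0$. Otherwise set $z_2=\sqrt{a/2}\,X_0\omega$, where the unit vector $\omega$ has density
\begin{equation}\label{eq:bessel}
e^{\omega^\top s}\,\psi\Bigl(\sqrt{|s|^2-(\omega^\top s)^2}\Bigr)
\end{equation}
with respect to the uniform law on the sphere.
\item \textbf{Output.} Remove one more column $x$ from $X'$. Return $X'$ and $z=z_1+z_2+(a/2-|w|^2)_+^{1/2}x$.
\end{enumerate}
\end{algorithm}

Algorithm~\ref{alg:filter} uses this step at every cycle. The number $h_j$ records the variance of the center as a fraction of $\Sigma^{(j)}$.

\begin{algorithm}[ht]
\caption{Ensemble Kalman Filter with Exact Resampling ($\XEnKF$)}\label{alg:filter}
\begin{enumerate}[itemsep=2pt]
\item \textbf{Initialization.} Set $\widehat\mu^{(0)}=\mu^{(0)}$ and draw $X^{(0)}\sim\Nc(0,\Sigma^{(0)})^{\otimes N}$. Put $h_j=ja$. For $j=1,2,\dots$ do steps 2--4.
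\item \textbf{Forecast.} With independent $\xi_i\sim\Nc(0,\Xi)$, set $\widehat m=A\widehat\mu^{(j-1)}+\sqrt{h_{j-1}}\,\xi_0$, and let $\widehat X$ have columns $Ax_i^{(j-1)}+\xi_i$.
\item \textbf{Analysis.} With $\eta\sim\Nc(0,I)$, set $v=y^{(j)}-H\widehat m-\sqrt{h_{j-1}}\,\eta$. Let $(z,X^{(j)})=\mathsf{Analysis}(\widehat X,v;R,a)$ and $\widehat\mu^{(j)}=\widehat m+z$.
\item \textbf{Output.} The center $\widehat\mu^{(j)}$, the $n_j$ columns $x^{(j)}_i$ of $X^{(j)}$, and $\widehat\Sigma^{(j)}=X^{(j)}X^{(j)\top}/n_j$.
\end{enumerate}
\end{algorithm}

\subsection{Non-asymptotic Guarantees}
\subsubsection{The Price of Independence}
The anomalies produced by steps 1--3 of Algorithm~\ref{alg:analysis} do not depend on $v$ or $a$. These steps therefore define a resampling rule.

\begin{theorem}[Exact Resampling]\label{thm:exact}
For every $H$, $n$, and $R\ge1$, steps 1--3 of Algorithm~\ref{alg:analysis} form an exact resampling rule. If $D(C)\le R$, its loss satisfies
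\[
\P\bigl(\ell>c\sqrt{nR}\bigr)\le e^{-R}.
\]
In that case, except for pilots of total probability at most $e^{-R}$, the expected number of moves given the pilot is at most $3n^2R$.
\end{theorem}

A poor choice of $R$ affects the loss and the cost, but never exactness.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $d>n$, $k\le d$, $H=[\,I_k\ \ 0\,]$, and $C=\lambda I_d$ with $\lambda>0$. For every exact resampling rule and every integer $m$ with $0\le m\le k/6$ and $m<n$,
\begin{equation}\label{eq:lower}
\P(\ell\le m)\le 5^{km}\exp\bigl(-(n-m)D(C)/8\bigr).
\end{equation}
In particular, let $1\le R\le n/4$ and $k=\lceil\sqrt{nR}\,\rceil$, and choose $\lambda$ so that $D(C)=R$. Then
\[
\P\bigl(\ell\le\sqrt{nR}/128\bigr)\le e^{-nR/32}.
\]
\end{theorem}

\subsubsection{Finite Horizons}
We call $x_0,\dots,x_n$ an \emph{ideal ensemble at time $j$} if this collection, including its size, is independent of the state and observation processes and, given $n$, consists of independent $\Nc(0,\Sigma^{(j)})$ vectors. For a unit vector $\varphi$ with $\sigma^2:=\varphi^\top\Sigma^{(j)}\varphi>0$, consider the interval
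\begin{equation}\label{eq:interval}
\varphi^\top\widehat\mu^{(j)}\pm t_{n_j,\beta}\sqrt{(1+h_j)\,\varphi^\top\widehat\Sigma^{(j)}\varphi},
\end{equation}
where $[-t_{n,\beta},t_{n,\beta}]$ has probability $\beta$ under the Student law with $n$ degrees of freedom. Its \emph{coverage} is the probability that it contains $\varphi^\top u^{(j)}$. It is taken to be empty if $n_j=0$.

\begin{theorem}\label{thm:filter}
Consider Algorithm~\ref{alg:filter} for the model \eqref{eq:init}--\eqref{eq:obs}. On an extension of the probability space there are vectors $x_0^{(j)}$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item For every $j$, the vectors $x_0^{(j)},x_1^{(j)},\dots,x_{n_j}^{(j)}$ form an ideal ensemble at time $j$. In particular, given $n_j\ge1$, the matrix $n_j\widehat\Sigma^{(j)}$ is Wishart with scale $\Sigma^{(j)}$.
\item Let $J\ge1$, $h\in(0,1]$, $a=h/J$, $R\ge1\vee\max_{j\le J}D(C^{(j)})$, and $N\ge cJ^2R/h$. With probability at least $1-Je^{-R}$,
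\[
\widehat\mu^{(j)}=\mu^{(j)}+\sqrt{h_j}\,x_0^{(j)}\quad\text{for all }j\le J,\qquad
N-n_J\le c'\bigl(J\sqrt{NR}+J^2R/h\bigr)\le N/2 .
\]
For $j\le J$, the coverage of \eqref{eq:interval} differs from $\beta$ by at most $Je^{-R}$.
\end{enumerate}
\end{theorem}

The constants are universal, so the model enters only through $R$. No stability or controllability is required.

\subsubsection{Time-Uniform Guarantees}
To run indefinitely, the filter must replace the particles it loses. Let $\Sigma_0=0$, $\Phi_0=I$, and
\[
C_l=A\Sigma_{l-1}A^\top+\Xi,\qquad \Sigma_l=\msC(C_l),\qquad \Phi_l=(I-\msK(C_l)H)A\Phi_{l-1}.
\]
These matrices describe the Kalman filter started from zero covariance.

\begin{assumption}\label{ass}
There are $M\ge1$ and $\rho\in(0,1)$ such that $|A|,|H|,|\Xi|,|\Sigma^{(0)}|\le M$ and $|\Phi_l|\le M\rho^l$ for all $l\ge0$.
\end{assumption}

Such constants exist if $(A,H)$ is detectable and $(A,\Xi^{1/2})$ is stabilizable, because the gains then converge to a stabilizing gain \cite[Chapter 4]{AM}. We set $r=1\vee r_2(\Sigma^{(0)})\vee r_2(\Xi)$.

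The \emph{windowed} $\XEnKF$ has parameters $L\in\mathbb N$, $R\ge1$, and $h\in(0,1]$. At each time $s\in\{0,L,2L,\dots\}$ it launches a control run from a point $\bar u^{(s)}$, together with $N$ anomalies. For $s=0$ we take $\bar u^{(0)}=\mu^{(0)}$ and independent $\Nc(0,\Sigma^{(0)})$ anomalies. For $s>0$ the anomalies start at zero. They evolve for $2L$ steps by $\tilde x_i^{(l)}=A\tilde x_i^{(l-1)}+\xi_i^{(l)}$, with fresh noise. At time $j\in(s,s+2L]$ we form the stacked vectors
\begin{equation}\label{eq:stack}
o_i=\bigl(H\tilde x_i^{(l)}\bigr)_{s<l\le j},\qquad v=\bigl(y^{(l)}-HA^{l-s}\bar u^{(s)}\bigr)_{s<l\le j},
\end{equation}
which are used in two ways.
\begin{itemize}
\item \emph{Restart.} At $j=s+L$, the next control point is the ensemble smoother mean \cite{vle},
\[
\bar u^{(s+L)}=A^L\bar u^{(s)}+\Bigl(\frac1N\sum_i\tilde x_i^{(j)}o_i^\top\Bigr)(I+\widehat\Lambda)^{-1}v,\qquad\widehat\Lambda=\frac1N\sum_io_io_i^\top .
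\]
\item \emph{Output.} For $s+L<j\le s+2L$, and also for $j\le L$ if $s=0$, apply $\mathsf{Analysis}(\cdot,v;R,h)$ to a copy of the vectors $(\tilde x_i^{(j)},o_i)$, with observation matrix $[\,0\ \ I\,]$. Keep the state block of each output. This gives the anomalies $x_i^{(j)}$ and the center $\widehat\mu^{(j)}=A^{j-s}\bar u^{(s)}+z$. Set $h_j=h$.
\end{itemize}
At most two ensembles are active, so each cycle takes at most $2(N+1)$ model runs.

\begin{theorem}\label{thm:uniform}
Under Assumption~\ref{ass} there are constants $c,c',c_3$, depending only on $M$ and $\rho$, such that the following holds. Run the windowed $\XEnKF$ with $L\ge c$, $R=c_3rL$, and $N\ge crL/h$. For every $j\ge1$ there is, on an extension of the probability space, an ideal ensemble $x_0^\circ,\dots,x_{n_j}^\circ$ at time $j$ such that, with probability at least $1-c'e^{-L}$,
\begin{gather}
N-n_j\le c'\bigl(\sqrt{NrL}+rL/h\bigr)\le N/2,\label{eq:unifloss}\\
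\bigl|\widehat\mu^{(j)}-\mu^{(j)}-\sqrt h\,x_0^\circ\bigr|^2+\frac1{n_j}\sum_{i=1}^{n_j}\bigl|x_i^{(j)}-x_i^\circ\bigr|^2\le c'rL\rho^{2L}.\label{eq:unif}
\end{gather}
The coverage of \eqref{eq:interval} differs from $\beta$ by at most $c'(e^{-L}+\sqrt{rL}\,\rho^L/\sigma)$.
\end{theorem}

\begin{remark}[Exponential Accuracy]
With $L=\lfloor hN/(cr)\rfloor$, the failure probability and the bound \eqref{eq:unif} decay exponentially in $hN/r$, the latter with a prefactor $r$. For fixed $h$, accuracy $\varepsilon$ in law therefore needs $O(r\log(r/\varepsilon))$ model runs per cycle. The scalar example in Section~\ref{sec:setting} shows that $\EnKF$ and $\REnKF$ need of order $1/\varepsilon$ particles to reduce even the bias of the spread to $\varepsilon$. The parameter $h$ trades accuracy in law against the precision of the center, since $\E|\sqrt h\,x_0^\circ|^2=h\Tr(\Sigma^{(j)})$.
\end{remark}

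\section{Proofs}\label{sec:proofs}
Subsection~\ref{ssec:prelim} contains three preliminary lemmas. The four theorems are then proved in order.

\subsection{Preliminary Results}\label{ssec:prelim}
For a function $f$ of a matrix $X$ with $n$ columns, let $\langle f\rangle_i(X)$ be the average of $f(XO_{i,\theta})$ over $\theta$. A function of a Gram matrix $B$ is regarded as a function of the underlying columns. A measure is \emph{invariant} if it is preserved by $X\mapsto XO$ for every orthogonal $O$.

\begin{lemma}[Moves]\label{lem:move}
Let $\pi$ be an invariant measure, and suppose that $\langle w\rangle_i=\sum_l\langle w_l\rangle_i>0$. If the input of a move at $i$ with candidates $w_l$ has the subprobability law $w\pi$, then the output, on the event that $l$ is selected, has the subprobability law $w_l\pi$.
\end{lemma}
\begin{proof}
For $f\ge0$, the integral of $f$ against the output law is $\int w\,\langle fw_l\rangle_i/\langle w\rangle_i\,d\pi$. The ratio is unchanged by $O_{i,\theta}$, so invariance allows us to replace $w$ by $\langle w\rangle_i$. This leaves $\int\langle fw_l\rangle_i\,d\pi=\int fw_l\,d\pi$.
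\end{proof}

The first identity below is the classical reflection symmetry of Legendre functions.

\begin{lemma}[Exchange Identities]\label{lem:exchange}
Let $B\succ0$, $\alpha\in\mathbb Z^n$, and $g=\alpha_i-\alpha_{i+1}$. Then $\langle F_\alpha\rangle_i=\langle F_{\alpha^{[i]}}\rangle_i$. If $g\neq0$, then
\begin{equation}\label{eq:exchange}
\langle B_{i+1,i+1}F_\alpha\rangle_i=g^{-1}\langle B_{ii}F_\alpha\rangle_i+(1-g^{-1})\langle B_{ii}F_{\alpha^{[i]}}\rangle_i .
\end{equation}
\end{lemma}
\begin{proof}
The rotation changes no leading minor except $\Delta_i$. Let $S$ be the $2\times2$ Schur complement of the leading block of size $i-1$ in the leading block of size $i+1$. The rotation conjugates $S$, and we have $\Delta_i/\Delta_{i-1}=S_{11}$ and $\Delta_{i+1}/\Delta_i=\det(S)/S_{11}$. After shifting the origin of $\theta$, the rotated $S_{11}$ equals $\det(S)^{1/2}\varrho(\theta)^2$, where
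\[
\varrho^2=\lambda\cos^2\theta+\lambda^{-1}\sin^2\theta=b_0+b_1\cos2\theta,\qquad b_0^2-b_1^2=1,
\]
for some $\lambda>0$. Thus $F_\alpha$ and $F_{\alpha^{[i]}}$ equal $\varrho^{g-1}$ and $\varrho^{-g-1}$ times a common factor that does not depend on $\theta$.

The substitution $\tan\theta'=\lambda\cot\theta$ satisfies $\varrho(\theta')=1/\varrho(\theta)$ and $|d\theta'/d\theta|=\varrho(\theta)^{-2}$. Therefore
\begin{equation}\label{eq:subst}
\int_0^{2\pi} f(\varrho)\,d\theta=\int_0^{2\pi} f(1/\varrho)\,\varrho^{-2}\,d\theta .
\end{equation}
Taking $f(\varrho)=\varrho^{g-1}$ proves the first identity.

The rotated entries $B_{ii}$ and $B_{i+1,i+1}$ have the form $\beta_0\pm(\beta_1\cos2\theta+\beta_2\sin2\theta)$. In \eqref{eq:exchange}, the terms in $\beta_0$ agree by the first identity, and the terms in $\beta_2$ vanish by parity. With $I_g=\int\varrho^{g-1}\cos2\theta\,d\theta$, the terms in $\beta_1$ agree if $(1+g)I_g=(1-g)I_{-g}$. If $b_1=0$, both sides are zero. Otherwise, integrate by parts and use $b_1^2\sin^22\theta=\varrho^2(2b_0-\varrho^2-\varrho^{-2})$ to obtain
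\[
(1+g)I_g=\frac{(g^2-1)b_1}{2}\int\varrho^{g-3}\sin^22\theta\,d\theta
=\frac{g^2-1}{2b_1}\int\varrho^{g-1}(2b_0-\varrho^2-\varrho^{-2})\,d\theta .
\]
By \eqref{eq:subst}, the last expression is even in $g$.
\end{proof}

\begin{lemma}[Shift]\label{lem:shift}
Let $q'\ge6$. For $|s|\le\nu$, \eqref{eq:bessel} is a probability density. If $X_0\sim\Nc(0,\Sigma)^{\otimes q'}$ and $b$ is a fixed vector with $2b^\top\Sigma b/a\le q'/256$, then the law of $z_2$ is within total variation distance $e^{-q'}$ of $\Nc(\Sigma b,(a/2)\Sigma)$.
\end{lemma}
\begin{proof}
The function $\psi(t)$ is a positive multiple of $t^{-\nu}\mathrm J_\nu(t)$, and the first positive zero of the Bessel function $\mathrm J_\nu$ exceeds $\nu$ \cite[Sections 3.3 and 15.3]{watson}. Hence \eqref{eq:bessel} is positive. Write $s=(s_1,s')$. The function
\[
f(s)=e^{s_1}\psi(|s'|)=\E\bigl[e^{s_1}\cos(\omega'^\top s')\bigr]
\]
is an average of harmonic functions. Its mean over any sphere centered at zero is therefore $f(0)=1$. This proves the first claim.

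Let $\tilde b=\sqrt{2/a}\,b$ and $\tau=\tilde b^\top\Sigma\tilde b$, so that $s\sim\Nc(0,\tau I)$. Let $x_1$ be the first column of $X_0$. For a test function $0\le\chi\le1$, invariance of the law of $X_0$ gives
\[
\E[\chi(X_0\omega);\,|s|\le\nu]=\E[\chi(x_1)f(s);\,|s|\le\nu].
\]
Since $\E\psi(|s'|)=e^{-\tau/2}$, the right-hand side without the restriction on $s$ is $\E[\chi(x_1)e^{\tilde b^\top x_1-\tau/2}]$. This is the integral of $\chi$ against $\Nc(\Sigma\tilde b,\Sigma)$. As $|\psi|\le1$, the total variation distance is at most
\[
\P(|s|>\nu)+\E[e^{s_1};\,|s|>\nu]\le\P(|s|>\nu)+e^{\tau}\P(|s|>\nu)^{1/2}.
\]
Now $\nu\ge q'/4$ and $\tau\le q'/256$. Thus $|s|>\nu$ requires a chi-squared variable with $q'$ degrees of freedom to exceed $16q'$. By Chernoff's bound this has probability at most $2^{q'/2}e^{-4q'}$, and the last display is at most $e^{-q'}$. Scaling by $\sqrt{a/2}$ completes the proof.
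\end{proof}

\subsection{Proof of Theorem \ref{thm:exact}}
\subsubsection{The Rotation}
\begin{proposition}\label{prop:rotate}
Algorithm~\ref{alg:rotate} is an exact resampling rule for the observation matrix $G$. Let $\tau=\Tr(GCG^\top)$. The expected number of moves is at most $n^2(\tau+1)$, and $\P(\ell\ge t)\le e^{-2t}$ for all $t\ge8\sqrt{n(\tau+1)}$.
\end{proposition}
\begin{proof}
\emph{The indices encode a partition.} We claim that after each pass through step 2, $\alpha_i=2\kappa_i-i$ for a partition $\kappa_1\ge\dots\ge\kappa_n\ge0$ of the number of completed passes. Suppose this holds when a pass begins, so that $\alpha$ is strictly decreasing. When (b) reaches $i$, position $i$ still holds its original entry, while position $i+1$ holds an entry from further right. Hence $g\ge1$ and both candidates are nonnegative.

Let $i_1$ be the original position of the entry that ends in position $1$. If $i_1>1$, this entry was swapped at $i_1-1$, where $g=2(\kappa_{i_1-1}-\kappa_{i_1})+1$. A swap requires $g>1$, so $\kappa_{i_1-1}>\kappa_{i_1}$. Step (d) undoes the swaps in reverse order. The net effect is to increase $\kappa_{i_1}$ by one, which proves the claim. At the end, $\ell$ is the number of nonzero parts of $\kappa$.

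\emph{Exactness.} Append the rows of $Z$ to $X$ and rotate them with it. Let $\gamma$ be the initial law of this augmented matrix, and let $\pi=e^{-\Tr(B)/2}\gamma$. Both measures are invariant. On the event that the Poisson variable equals $p$, the matrix has law $(\Tr B)^p\pi/(2^pp!)$. Initially $F_\alpha=1$.

Fix the discrete choices made so far. Suppose that, with $p'$ passes remaining, the law on this event is a constant times $(\Tr B)^{p'}F_\alpha\pi$. Step (a) replaces one factor $\Tr B$ by $B_{i_0i_0}$. The trace is unchanged by rotations, so Lemmas~\ref{lem:move} and~\ref{lem:exchange} show that each move in (b) replaces $B_{i+1,i+1}F_\alpha$ by the selected candidate. Step (c) records the identity $B_{11}F_\alpha=F_{\alpha+2e_1}$. By the same lemmas, each move in (d) replaces $F_\alpha$ by $F_{\alpha^{[i]}}$. The law thus has the assumed form with $p'-1$ in place of $p'$.

Summing over the discrete choices, the final law on the event that the partition is $\kappa$ equals
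\begin{equation}\label{eq:finallaw}
c_\kappa\,\Delta_\kappa(B)\,e^{-\Tr(B)/2}\,\gamma,\qquad \Delta_\kappa:=\prod_{i\le\ell}(\Delta_i/\Delta_{i-1})^{\kappa_i},
\end{equation}
where $c_\kappa$ depends only on $\kappa$ and $n$. The function $\Delta_\kappa$ involves only the first $\ell$ columns, while $e^{-\Tr(B)/2}\gamma$ is a product measure over columns. Given $\kappa$, the last $n-\ell$ columns are therefore independent. The appended coordinates factor out, and \eqref{eq:tilt} gives the required law.

\emph{The loss.} We use the notation of Lemma~\ref{lem:zonal}. The derivation of \eqref{eq:finallaw} applies to every invariant probability law $\gamma$ under which $B\succ0$. Apply it to a Haar rotation of a fixed matrix. Since the total mass is one, Lemma~\ref{lem:zonal}(i) gives
\[
\sum_\kappa c_\kappa P_\kappa(B)/P_\kappa(I)=e^{\Tr(B)/2}\qquad\text{for all }B\succ0 .
\]
Comparing with Lemma~\ref{lem:zonal}(ii) degree by degree, linear independence yields $c_\kappa/P_\kappa(I)=1/\mathsf h_\kappa$. Returning to the Gaussian law, we obtain $\P(\kappa)=\E[e^{-\Tr(B)/2}P_\kappa(B)]/\mathsf h_\kappa$.

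If $\kappa$ has exactly $m\ge1$ parts, let $\kappa^-$ be obtained by deleting the first column of its diagram. The deleted box in row $i$ contributes at least $m-i+2$ to $\mathsf h_\kappa$, and the other factors are unchanged. Hence $\mathsf h_\kappa\ge(m+1)!\,\mathsf h_{\kappa^-}$. Lemma~\ref{lem:zonal}(iii) gives $P_\kappa\le \mathsf e_mP_{\kappa^-}$. Summing over $\kappa^-$ with Lemma~\ref{lem:zonal}(ii),
\[
\P(\ell=m)\le\frac{\E\,\mathsf e_m(B)}{(m+1)!}\le\binom nm\frac{(\tau+1)^m}{(m+1)!}\le\frac12\Bigl(\frac{e^2n(\tau+1)}{m^2}\Bigr)^m .
\]
For the second inequality, $\mathsf e_m(B)$ is the sum of the principal minors of size $m$. Each minor is at most the product of its diagonal entries, which are independent with mean $\tau+1$. For $m\ge8\sqrt{n(\tau+1)}$ the bound is at most $e^{-2m}/2$, and summation gives the tail estimate. Finally, there are at most $2np$ moves, and $\E p=n(\tau+1)/2$.
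\end{proof}

\subsubsection{Pilot and Regression}\label{sssec:pilot}
Condition on the pilot. Let $K_1$ and $C_1$ be the gain and the updated covariance for $C$ and $H_1$. The matrix $E=X-K_1Y$ is independent of $Y$ and has independent $\Nc(0,C_1)$ columns. Since $XV=EV$, the columns of $XV$ are independent $\Nc(0,C_1)$ vectors given $Y$. Proposition~\ref{prop:rotate}, \eqref{eq:tilt}, and the identity $|Hx|^2=|H_1x|^2+|H_2x|^2$ now show that steps 1--3 are exact.

Suppose that $D(C)\le R$, and put $t=R+2\le3R$. Let $\widehat\Lambda$ be the empirical second moment of the images of the pilot under $H$. Multiplied by $(I+\Lambda)^{-1/2}$, these images have covariance $\Lambda(I+\Lambda)^{-1}$, whose norm is at most $1$ and whose trace is at most $R$. For $c_1$ large enough, Lemma~\ref{lem:KL} gives $I+\widehat\Lambda\succeq(I+\Lambda)/2$ with probability at least $1-e^{-t}$. On that event,
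\[
U_2U_2^\top\preceq(I+\widehat\Lambda)^{-1}\preceq2(I+\Lambda)^{-1}.
\]
Set $\Lambda_2=H_2C_1H_2^\top\preceq U_2^\top\Lambda U_2$. The last matrix has the same nonzero eigenvalues as $\Lambda^{1/2}U_2U_2^\top\Lambda^{1/2}\preceq2\Lambda(I+\Lambda)^{-1}$. Thus
\begin{equation}\label{eq:pilot}
\Tr(\Lambda_2)\le2R,\qquad|\Lambda_2|\le2 .
\end{equation}
Proposition~\ref{prop:rotate} with $\tau+1\le3R$ bounds the expected number of moves. If $n\ge R$, it also gives
\begin{equation}\label{eq:loss}
\ell\le2q+8\sqrt{3nR}\le c\sqrt{nR}
\end{equation}
outside a further event of probability at most $e^{-t}$. If $n<R$, then $\ell\le n\le\sqrt{nR}$ always. Since $2e^{-t}\le e^{-R}$, Theorem~\ref{thm:exact} follows.\qed

\subsection{Proof of Theorem \ref{thm:lower}}
We show that the success probability of any exact rule is governed by a Laplace transform over matrices of rank at most $m$. We then compare its values at different covariances.

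\paragraph{A Laplace transform.} Put $n'=n-m$. Let $Q(X,dZ)$ be the subprobability kernel that returns the first $n'$ output columns on the event $\{\ell\le m\}$. For $\Theta\succ0$, let $p(\Theta)$ be the probability of this event when $C=\Theta^{-1}$. Exactness gives the identity of measures
\[
\int e^{-\Tr(\Theta XX^\top)/2}Q(X,dZ)\,dX=f(\Theta)\,e^{-\Tr((\Theta+H^\top H)ZZ^\top)/2}\,dZ,
\]
where
\begin{equation}\label{eq:f}
f(\Theta)=(2\pi)^{dm/2}\,p(\Theta)\det(I+H\Theta^{-1}H^\top)^{n'/2}\det(\Theta)^{-m/2}.
\end{equation}
Divide by the exponential on the right-hand side, and average over $Z$ in a ball $\mathcal B\subset\R^{d\times n'}$. This gives
\[
f(\Theta)=\int e^{-\Tr(\Theta W)/2}\,\pi_{\mathcal B}(dW),
\]
where $\pi_{\mathcal B}$ is the image under $W=XX^\top-ZZ^\top$ of the positive measure
\[
\operatorname{vol}(\mathcal B)^{-1}\mathbf 1\{Z\in\mathcal B\}\,e^{|HZ|_F^2/2}\,Q(X,dZ)\,dX .
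\]
A Laplace transform that is finite on an open set determines its measure. Hence $\pi_{\mathcal B}=\pi$ does not depend on $\mathcal B$.

\paragraph{The support has low rank.} Let $W$ be in the support of $\pi$. The set of positive-semidefinite matrices of rank at most $n$ is closed. Shrinking $\mathcal B$ to an arbitrary point $Z$ shows that $W+ZZ^\top$ belongs to this set for every $Z$. Taking $Z=0$ gives $W\succeq0$. Taking $Z$ with as many independent columns in $\ker W$ as possible gives $\min\{d,\rank W+n'\}\le n$. Since $d>n$, we conclude that $\rank W\le m$.

\paragraph{Comparison of covariances.} By the usual volume argument, the $k\times m$ matrices with orthonormal columns have a $1/2$-net $\mathcal U$ in operator norm with at most $5^{km}$ elements. For $U\in\mathcal U$, put $P=UU^\top$ and
\[
\Theta_U=\lambda^{-1}\operatorname{diag}\bigl(\tfrac12P+2(I_k-P),\ I_{d-k}\bigr),\qquad\Theta_*=\lambda^{-1}I_d .
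\]
For $m=0$ the net has one element, with $P=0$.

Let $W$ be in the support of $\pi$, with leading $k\times k$ block $W_1$. The range of $W_1$ lies in that of some $k\times m$ matrix $U_0$ with orthonormal columns. Choose $U\in\mathcal U$ with $|U-U_0|\le1/2$. Then $|(I-P)U_0|\le1/2$, and so $\Tr((I-P)W_1)\le\Tr(W_1)/4$. It follows that $\Tr(\Theta_UW)\le\Tr(\Theta_*W)$. Integrating against $\pi$ gives
\begin{equation}\label{eq:compare}
f(\Theta_*)\le\sum_{U\in\mathcal U}f(\Theta_U).
\end{equation}
Since $m\le k/6$, we have $\det\Theta_U\ge\det\Theta_*$ and
\[
\Tr(H\Theta_U^{-1}H^\top)=\lambda(k+3m)/2\le3\lambda k/4 .
\]
The inequality of arithmetic and geometric means gives $\det(I+H\Theta_U^{-1}H^\top)\le(1+3\lambda/4)^k$. Insert these bounds and $p(\Theta_U)\le1$ in \eqref{eq:f} and \eqref{eq:compare}. As $D(C)=k\lambda/(1+\lambda)$, we obtain
\[
p(\Theta_*)\le5^{km}\Bigl(\frac{1+3\lambda/4}{1+\lambda}\Bigr)^{kn'/2}\le5^{km}e^{-n'D(C)/8},
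\]
which is \eqref{eq:lower}.

For the last assertion, $R<k\le n$, so the required $\lambda$ exists. With $m=\lfloor\sqrt{nR}/128\rfloor$ we have $km\log5\le nR/32$ and $n'R/8\ge nR/16$.\qed

\subsection{Proof of Theorem \ref{thm:filter}}
\subsubsection{One Analysis Step}
\begin{proposition}\label{prop:analysis}
Let $X\sim\Nc(0,C)^{\otimes n}$ and $\Sigma=\msC(C)$. Let $(z,X')$ be the output of Algorithm~\ref{alg:analysis}, where $X'$ has $n'$ columns. Using additional randomness, one can define a vector $g$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item The law of $(g,X')$ is the same for every fixed $v$. Given $n'$, it is $\Nc(0,a\Sigma)\otimes\Nc(0,\Sigma)^{\otimes n'}$.
\item Suppose that $D(C)\le R$ and $n\ge cR/a$. Let $v$ be Gaussian and independent of $X$, and suppose that $\bar v=(I+\Lambda)^{-1/2}v$ satisfies $|\E\bar v|^2\le R$ and $\operatorname{Cov}(\bar v)\preceq2I$. Then, with probability at least $1-e^{-R}$,
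\[
z=\msK(C)v+g,\qquad n-n'\le c'(\sqrt{nR}+R/a).
\]
\end{enumerate}
\end{proposition}
\begin{proof}
We keep the notation of Subsection~\ref{sssec:pilot}.

\emph{Construction of $g$.} Condition on $v$, the pilot, $Y$, and the loss in step 3. Suppose first that the columns do not run out and that $|w|^2\le a/2$. Since $Yw=v_1$ and $V^\top w=0$, the vector $z_1=K_1v_1+Ew$ has law $\Nc(K_1v_1,|w|^2C_1)$ and is independent of $XV$. The gain for $C_1$ and $H_2$ is $\Sigma H_2^\top$, and assimilating $v_1$ and then $v_2$ is the same as assimilating $v$. Hence \eqref{eq:joseph} gives
\[
z_1+\Sigma b\sim\Nc(\msK(C)v,|w|^2\Sigma).
\]
Given also $z_1$ and $\zeta$, couple $z_2$ maximally with a vector $z_2^\circ\sim\Nc(\Sigma b,(a/2)\Sigma)$, independently of the columns outside $X_0$. Define
\[
g=z_1+z_2^\circ+(a/2-|w|^2)^{1/2}x-\msK(C)v .
\]
This is a sum of three independent centered Gaussian vectors with total covariance $a\Sigma$. It is independent of the returned columns. In the remaining cases, draw $g\sim\Nc(0,a\Sigma)$ independently. The returned columns never depend on $v$, so Theorem~\ref{thm:exact} gives (a).

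For (b), we exclude seven events, each of probability at most $e^{-t}$ with $t=R+2$. This suffices because $7e^{-2}<1$. Excluding the first two gives \eqref{eq:pilot} and \eqref{eq:loss}. The bound on $n-n'$ follows, and for $c$ large the columns do not run out.

\emph{Controlling $|w|$.} Let $S_1=U_1^\top(I+\Lambda)U_1$. The matrix $S_1^{-1/2}Y$ is standard Gaussian, with at most $q$ rows and $n-q$ columns. By Lemma~\ref{lem:smin}, its smallest singular value is at least $\sqrt n/2$ outside a third event. The vector $S_1^{-1/2}v_1$ is the image of $\bar v$ under a matrix with at most $q$ orthonormal rows. By Lemma~\ref{lem:norm}, its norm is at most $\sqrt R+\sqrt{2q}+2\sqrt t$ outside a fourth event. Thus $|w|^2\le c'R/n\le a/2$.

\emph{Controlling $b^\top\Sigma b$.} Let $T=H_2\Sigma H_2^\top=\Lambda_2(I+\Lambda_2)^{-1}$. Then $b^\top\Sigma b=|\delta_1-\delta_2|^2$, where
\[
\delta_1=T^{1/2}(v_2-H_2K_1v_1),\qquad \delta_2=T^{1/2}(H_2Ew+|w|\zeta).
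\]
If $\bar v$ were standard Gaussian, $v_2-H_2K_1v_1$ would be the innovation of the second block of observations, with covariance $I+\Lambda_2$. Hence $\delta_1=Q\bar v$ for a matrix $Q$ that is determined by the pilot and satisfies $QQ^\top=\Lambda_2$. Given the pilot, $Y$, and $v$, we have $\delta_2\sim\Nc(0,|w|^2\Lambda_2)$. By \eqref{eq:pilot} and Lemma~\ref{lem:norm}, outside two more events,
\[
|\delta_1|\le\sqrt{2R}+2\sqrt R+\sqrt{8t},\qquad|\delta_2|\le\sqrt{2R}+2\sqrt t .
\]
Thus $b^\top\Sigma b\le200R$. For $c_2$ large, Lemma~\ref{lem:shift} gives $z_2=z_2^\circ$ outside a seventh event, and then $z=\msK(C)v+g$.
\end{proof}

\subsubsection{Induction over Cycles}
Run a reference filter with the same anomalies and noises as Algorithm~\ref{alg:filter}, but replace its increment $z$ by $\msK(C^{(j)})v+g$. Here $v$ is computed from the reference center, and $g$ is given by Proposition~\ref{prop:analysis}. Write the reference center as $\mu^{(j)}+\sqrt{h_j}\,x_0^{(j)}$, with $x_0^{(0)}\sim\Nc(0,\Sigma^{(0)})$ drawn independently. Assertion (i) holds for $j=0$.

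Suppose it holds for $j-1$. The reference forecast center is then $m^{(j)}+\delta$, where $\delta\sim\Nc(0,h_{j-1}C^{(j)})$. Given its size, $\widehat X$ has independent $\Nc(0,C^{(j)})$ columns. Moreover, $\delta$, $\widehat X$, and the pair of state and observation processes are mutually independent. With $K=\msK(C^{(j)})$,
\[
v=(y^{(j)}-Hm^{(j)})-H\delta-\sqrt{h_{j-1}}\,\eta,\qquad
\sqrt{h_j}\,x_0^{(j)}=(I-KH)\delta-\sqrt{h_{j-1}}\,K\eta+g .
\]
By Proposition~\ref{prop:analysis}(a), the pair $(g,X^{(j)})$ is independent of $\delta$, $\eta$, the states, and the observations. By \eqref{eq:joseph}, the second vector in the display has covariance $(h_{j-1}+a)\Sigma^{(j)}$. This proves (i) for $j$.

For (ii), note that $v\sim\Nc\bigl(0,(1+h_{j-1})(I+HC^{(j)}H^\top)\bigr)$, with $h_{j-1}\le1$. Proposition~\ref{prop:analysis}(b) therefore applies whenever $n_{j-1}\ge N/2$. If its conclusion holds in the first $j\le J$ cycles, the total loss is at most $c'J(\sqrt{NR}+JR/h)$. This is at most $N/2$ for $c$ large. A union bound over the first failing cycle shows that the conclusion holds in all $J$ cycles with probability at least $1-Je^{-R}$. On that event the two filters coincide.

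Finally, $u^{(j)}-\mu^{(j)}-\sqrt{h_j}\,x_0^{(j)}$ has law $\Nc(0,(1+h_j)\Sigma^{(j)})$ and is independent of the anomalies. Given $n_j\ge1$, the interval \eqref{eq:interval} around the reference center thus has coverage exactly $\beta$. The events that $n_j=0$ and that the two centers differ both lie in the failure event, which gives the coverage bound.\qed

\subsection{Proof of Theorem \ref{thm:uniform}}
In this subsection constants may depend on $M$ and $\rho$.

\subsubsection{The Kalman Filter on a Window}
Start the Kalman filter at some time with zero covariance and with an initial error $e$ that is independent of later noise. After $l$ steps its error is $\Phi_le$ plus an independent $\Nc(0,\Sigma_l)$ vector. Optimality of the Kalman filter therefore gives
\begin{equation}\label{eq:riccati}
\Sigma_{l+1}\preceq\Sigma_l+\Phi_l\Xi\Phi_l^\top,\qquad
0\preceq\Sigma^{(s+l)}-\Sigma_l\preceq\Phi_l\Sigma^{(s)}\Phi_l^\top .
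\end{equation}
The first inequality compares with a filter started one step later, and the last with a filter started from $\mu^{(s)}$. The middle one holds because $\Sigma_l$ is the covariance of $u^{(s+l)}$ given both $Y^{(s+l)}$ and $u^{(s)}$. Summing the first inequality and taking $s=0$ in the last gives
\begin{equation}\label{eq:bounded}
|\Sigma^{(j)}|\le c,\qquad\Tr(\Sigma^{(j)})\le cr\qquad\text{for all }j.
\end{equation}

Fix a launch time $s$ and $j\in(s,s+2L]$. Put $e=e^{(s)}=u^{(s)}-\bar u^{(s)}$ for $s>0$, and $e^{(0)}=0$. For the vectors in \eqref{eq:stack}, let
\[
\Lambda=\E[o_io_i^\top],\qquad K=\E[\tilde x_i^{(j)}o_i^\top](I+\Lambda)^{-1}.
\]
Let $\Sigma'$ be the state block of the updated covariance. It equals $\Sigma_{j-s}$ if $s>0$, and $\Sigma^{(j)}$ if $s=0$. Let $\mathcal O$ stack the matrices $HA^{l-s}$. By linearity,
\[
u^{(j)}-A^{j-s}\bar u^{(s)}=A^{j-s}e+\tilde x,\qquad v=\mathcal Oe+o+\eta,
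\]
where $(\tilde x,o)$ has the law of a stacked anomaly and $\eta$ is standard Gaussian. These two terms, the error $e$, and the ensemble launched at $s$ are mutually independent. Consequently,
\begin{equation}\label{eq:window}
u^{(j)}-A^{j-s}\bar u^{(s)}-Kv=\Phi_{j-s}e+\epsilon,\qquad\epsilon\sim\Nc(0,\Sigma'),
\end{equation}
where $\epsilon=\tilde x-K(o+\eta)$ is independent of $(e,Y^{(j)})$. We also have
\begin{equation}\label{eq:windowdfs}
\Tr\bigl(\Lambda(I+\Lambda)^{-1}\bigr)\le crL,\qquad
\bar v:=(I+\Lambda)^{-1/2}v=f+\zeta,\qquad|f|\le c|e|,
\end{equation}
where $f=(I+\Lambda)^{-1/2}\mathcal Oe$, and $\zeta$ is standard Gaussian and independent of $e$.

To prove the first bound, note that $\Lambda(I+\Lambda)^{-1}$ is the covariance of $o$ given $o+\eta$. Its diagonal block at time $l$ is at most $H\Sigma^{(l)}H^\top$, so \eqref{eq:bounded} applies. For the last bound we may take $s>0$. The invertible linear map from data to Kalman innovations turns $I+\Lambda$ into a block-diagonal matrix that dominates $I$. It turns $\mathcal Oe$ into $(HA\Phi_{l}e)_{0\le l<j-s}$. Thus $|f|^2\le\sum_l|HA\Phi_le|^2\le c|e|^2$.

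\subsubsection{Stability of the Restarts}
\begin{lemma}\label{lem:restart}
If $L\ge c$ and $N\ge crL$, then $\|e^{(s)}\|_L\le c'\sqrt{rL}$ for every launch time $s$.
\end{lemma}
\begin{proof}
Take $j=s+L$. Set $\varepsilon_i=\tilde x_i^{(j)}-Ko_i$ and $\bar o_i=(I+\Lambda)^{-1/2}o_i$, and define
\[
\Omega=\frac1N\sum_i\varepsilon_i\bar o_i^\top-\E[\varepsilon_1\bar o_1^\top],\qquad
W=(I+\Lambda)^{1/2}(I+\widehat\Lambda)^{-1}(I+\Lambda)^{1/2}.
\]
Since $\E[\varepsilon_1o_1^\top]=K$, we have $N^{-1}\sum_i\tilde x_i^{(j)}o_i^\top-K(I+\widehat\Lambda)=\Omega(I+\Lambda)^{1/2}$. With \eqref{eq:window}, this gives
\begin{equation}\label{eq:recursion}
e^{(s+L)}=\Phi_Le^{(s)}+\epsilon-\Omega W(f+\zeta).
\end{equation}

\emph{Controlling $\Omega$.} We have $\operatorname{Cov}(\varepsilon_i)=\Sigma'-KK^\top\preceq\Sigma^{(j)}$. By \eqref{eq:bounded} and \eqref{eq:windowdfs}, the covariance of $(\varepsilon_i,\bar o_i)$ has norm at most $c$ and trace at most $crL$. Lemma~\ref{lem:KL} gives $\|\Omega\|_{2L}\le c\sqrt{rL/N}$. Furthermore,
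\[
\Bigl|\frac1N\sum_i\varepsilon_i\bar o_i^\top\Bigr|_F\le\Bigl|\frac1N\sum_i\varepsilon_i\varepsilon_i^\top\Bigr|^{1/2}\Bigl(\frac1N\sum_i|\bar o_i|^2\Bigr)^{1/2}.
\]
By H\"older's inequality and Lemmas~\ref{lem:norm} and~\ref{lem:KL}, the right-hand side has $\|\cdot\|_{2L}$ norm at most $c\sqrt{rL}$. Centering at most doubles this norm, so $\||\Omega|_F\|_{2L}\le c\sqrt{rL}$.

\emph{Controlling $W$.} Let $P$ be the spectral projection of $\Lambda$ onto eigenvalues greater than one. By \eqref{eq:windowdfs}, $\rank P$ and $\Tr((I-P)\Lambda)$ are at most $crL$. If $P=0$, then $|W|\le2$. Otherwise let $S=[o_1,\dots,o_N]$. On the range of $P$, the matrix $\Lambda^{-1/2}PS$ is standard Gaussian. Let $s_{\min}$ be its smallest singular value. For every vector $x$,
\[
x^\top(I+\Lambda)x\le2|x|^2+\frac{|S^\top Px|^2}{s_{\min}^2}\le2|x|^2+\frac{2|S^\top x|^2+2|(I-P)S|^2|x|^2}{s_{\min}^2}.
\]
Since $x^\top(I+\widehat\Lambda)x=|x|^2+|S^\top x|^2/N$, it follows that
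\[
|W|\le2+\frac{2N}{s_{\min}^2}\Bigl(1+\frac{|(I-P)S|^2}{N}\Bigr).
\]
For $N\ge crL$, Lemmas~\ref{lem:smin} and~\ref{lem:KL} bound the $\|\cdot\|_{4L}$ norms of the two random factors by constants. Hence $\|W\|_{2L}\le c$.

\emph{Conclusion.} The pair $(\Omega,W)$ is independent of $(e^{(s)},\zeta)$. Apply Lemma~\ref{lem:norm} to $\epsilon$ and, conditionally on the ensemble, to $\Omega W\zeta$. Then \eqref{eq:recursion} gives
\[
\|e^{(s+L)}\|_L\le\bigl(M\rho^L+c\sqrt{rL/N}\bigr)\|e^{(s)}\|_L+c\sqrt{rL}.
\]
The factor in parentheses is at most $1/2$ when $L$ and $N/(rL)$ are large enough. Since $e^{(0)}=0$, the lemma follows by induction.
\end{proof}

\subsubsection{Comparison with an Ideal Ensemble}
Let $s$ be the launch time of the ensemble that provides the output at time $j$. By Lemma~\ref{lem:restart} and Markov's inequality, $|e|\le c\sqrt{rL}$ with probability at least $1-e^{-L}$. Choose $c_3\ge1$ so large that, for such $e$, both $|f|^2$ and the trace in \eqref{eq:windowdfs} are at most $R=c_3rL$. Apply Proposition~\ref{prop:analysis} conditionally on $e$. With probability at least $1-2e^{-L}$, \eqref{eq:unifloss} holds and
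\begin{equation}\label{eq:center}
\widehat\mu^{(j)}=A^{j-s}\bar u^{(s)}+Kv+\sqrt h\,x_0^{(j)}.
\end{equation}
Here $\sqrt h\,x_0^{(j)}$ is the state block of $g$. Given $n_j$, the vectors $x_0^{(j)},\dots,x_{n_j}^{(j)}$ are independent with law $\Nc(0,\Sigma')$. The collection is independent of $e$, the states, and the observations.

Put $x_i^\circ=x_i^{(j)}+\delta_i$, with fresh independent $\delta_i\sim\Nc(0,\Sigma^{(j)}-\Sigma')$. This is an ideal ensemble at time $j$. By \eqref{eq:riccati}, \eqref{eq:bounded}, and Lemma~\ref{lem:norm}, given $n_j\ge1$ we have
\[
|\delta_0|^2+n_j^{-1}\sum_{i\ge1}|\delta_i|^2\le crL\rho^{2L}
\]
with probability at least $1-e^{-L}$. We used that $j-s\ge L$ if $s>0$, and that $\delta_i=0$ if $s=0$.

It remains to compare the means. If $s=0$, then $A^j\bar u^{(0)}+Kv=\mu^{(j)}$. If $s>0$, then $\Phi_{j-s}=A^{j-s}-K\mathcal O$, and \eqref{eq:window} reads
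\[
u^{(j)}=K(y^{(l)})_{s<l\le j}+\Phi_{j-s}u^{(s)}+\epsilon .
\]
Conditioning on $Y^{(j)}$ gives
\[
A^{j-s}\bar u^{(s)}+Kv-\mu^{(j)}=\Phi_{j-s}\bigl(u^{(s)}-\E[u^{(s)}\mid Y^{(j)}]-e\bigr).
\]
The vector $u^{(s)}-\E[u^{(s)}\mid Y^{(j)}]$ is centered Gaussian with covariance at most $\Sigma^{(s)}$. Outside one more event of probability $e^{-L}$, the last display therefore has norm at most $c\sqrt{rL}\,\rho^L$. This proves \eqref{eq:unif}.

For the coverage, \eqref{eq:window} and \eqref{eq:center} give
\[
u^{(j)}-\widehat\mu^{(j)}=\Phi_{j-s}e+(\epsilon-\sqrt h\,x_0^{(j)})
\]
outside an event of probability $2e^{-L}$. The term in parentheses has law $\Nc(0,(1+h)\Sigma')$, and this term, $e$, and the anomalies are mutually independent. Let $\sigma'^2=\varphi^\top\Sigma'\varphi\ge\sigma^2-c\rho^{2L}$. If $\sigma'^2<\sigma^2/2$, the asserted bound exceeds one for $c'$ large. Otherwise the coverage without the term $\Phi_{j-s}e$ is exactly $\beta$. Shifting a Gaussian of variance at least $\sigma'^2$ by $t$ changes any probability by at most $|t|/\sigma'$. The term $\Phi_{j-s}e$ thus changes the coverage by at most $\E|\Phi_{j-s}e|/\sigma'\le c\sqrt{rL}\,\rho^L/\sigma$.\qed

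\section{Conclusions}\label{sec:conclusions}
In linear-Gaussian models, the dependence that an ensemble Kalman update creates among anomalies can be removed exactly. In high dimension, the optimal worst-case cost is a fraction of order $\sqrt{R/n}$ of the ensemble. This cost is small enough for the update to be iterated. With restarts and a stable Kalman filter, it leads to ensembles that are exponentially close to independent at all times.

Our proofs use Gaussian forecasts in an essential way, and we make no claim for nonlinear dynamics. We have not optimized constants or tested the algorithms numerically, and the rotation needs more ensemble-space arithmetic than a standard update. Assumption~\ref{ass} excludes unstable modes that receive no model noise, a case treated for square-root filters in \cite{CSW}. Theorem~\ref{thm:lower} concerns exact rules only. It remains open how far the loss can be reduced when a small total variation error is allowed, and whether the exponent $hN/r$ obtained from Theorem~\ref{thm:uniform} is optimal.

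\appendix
\section{Background Results}\label{app}
The moment bounds in the first two lemmas follow by integrating the tail bounds.

\begin{lemma}[{Gaussian Norm Concentration \cite{DS}}]\label{lem:norm}
Let $x$ be Gaussian with covariance $S$. For $t>0$ and $p\ge1$,
\[
\P\bigl(|x|>|\E x|+\sqrt{\Tr S}+\sqrt{2t|S|}\bigr)\le e^{-t},\qquad
\|x\|_p\le|\E x|+\sqrt{\Tr S}+c\sqrt{p|S|}.
\]
\end{lemma}

\begin{lemma}[{Covariance Bound \cite[Corollary 2]{KL}}]\label{lem:KL}
Let $X\sim\Nc(0,S)^{\otimes n}$, with $|S|\le b$ and $\Tr S\le bR$. For $t\ge1$, with probability at least $1-e^{-t}$,
\[
|XX^\top/n-S|\le cb\Bigl(\sqrt{\frac{R+t}{n}}+\frac{R+t}{n}\Bigr).
\]
The same bound holds for $\|XX^\top/n-S\|_t$.
\end{lemma}

\begin{lemma}[{Smallest Singular Value \cite[Theorem II.13]{DS}, \cite[Proposition A.3]{HMT}}]\label{lem:smin}
Let $s_{\min}$ be the smallest singular value of a standard Gaussian $q\times n$ matrix, with $2q\le n$ and $n\ge4$. For $t>0$ and $x\ge1$,
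\[
\P\bigl(s_{\min}<\sqrt n-\sqrt q-\sqrt{2t}\bigr)\le e^{-t},\qquad
\P\bigl(s_{\min}\le\sqrt n/(2ex)\bigr)\le x^{-n/2}.
\]
\end{lemma}

For a partition $\kappa$ with at most $n$ parts, let $P_\kappa(B)$ be the monic Jack polynomial with parameter $2$, evaluated at the eigenvalues of $B$. Up to normalization, these are the zonal polynomials. They are linearly independent, and $P_\kappa$ is homogeneous of degree $\sum_i\kappa_i$. Let $\mathsf e_m(B)$ be the $m$th elementary symmetric function of the eigenvalues. Let
\[
\mathsf h_\kappa=\prod_{\text{boxes of }\kappa}(2\,\mathrm{arm}+\mathrm{leg}+2),
\]
where the arm and leg of a box count the boxes to its right and below it in the Young diagram.

\begin{lemma}[Zonal Polynomials]\label{lem:zonal}
Let $B\succ0$ be an $n\times n$ matrix, and let $\Delta_\kappa$ be as in \eqref{eq:finallaw}.
\begin{enumerate}[label=(\roman*)]
\item The Haar average of $\Delta_\kappa(O^\top BO)$ over the orthogonal group equals $P_\kappa(B)/P_\kappa(I)$, and $P_\kappa(B)>0$ \cite[Chapter XI]{FK}, \cite[Chapter VII.3]{macdonald}.
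\item $e^{\Tr(B)/2}=\sum_\kappa P_\kappa(B)/\mathsf h_\kappa$ \cite[Proposition 2.3 and Theorem 5.8]{stanley}.
\item If $\kappa$ has at most $m\le n$ parts, then $\mathsf e_mP_\kappa$ equals $P_{\kappa+(1^m)}$ plus a nonnegative linear combination of the other polynomials $P_{\kappa'}$. Here $\kappa+(1^m)$ adds one to each of the first $m$ entries of $\kappa$. This is a case of the Pieri rule \cite[Chapters VI.6 and VI.10]{macdonald}.
\end{enumerate}
\end{lemma}

\end{document}
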